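# Minimax Rates for Federated Causal Inference When Propensity and Outcome Models Are Stable across Different Groups of Data Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Observational data sets that share a propensity model need not share an outcome model. This paper determines how accurately the average treatment effect can be estimated when each model is stable within the groups of its own known partition of the data sets. We assume bounded outcomes, overlap, and Hölder smoothness $\alpha$ and $\beta$ of the two models in $d$ covariates. Covariate densities are unknown, may differ across data sets, and are only required to be bounded above and below. For any number of data sets, any sizes, and any two partitions, the minimax error with $N$ records is, up to a factor $N^{o(1)}$,

$$N^{-1/2}+\sum_j p_j\,(N^e_j)^{-\alpha/d}(N^\mu_j)^{-\beta/d}.$$

Here $p_j$ is the share of records in data set $j$, and $N_j^e$ and $N_j^\mu$ count the records that share its propensity model and its outcome model. For equal-sized data sets whose size and number grow polynomially, we also study the eight patterns in which the covariate law and the two models are each either common or unrestricted. One estimator, which is not told the pattern, attains the minimax exponent in seven patterns and the threshold for root-$N$ inference in all eight.

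**Keywords:** Causal Inference, Federated Learning, Model Stability, Double Robustness, Minimax Rates

## 1 Introduction

When a treatment is studied at many institutions, some features of the data are shared and others are local. Hospitals in one insurance network may prescribe alike while their patients have different prognoses. Hospitals in one region may have similar outcomes but different prescribing habits. Patient populations can differ in both cases. An analyst therefore needs to know how much each kind of similarity is worth, and how to use it.

Xiong et al. (2021) organize federated causal inference around three conditions: stability of the covariate distribution, of the propensity model, and of the outcome model. For parametric models and a fixed number of data sets, they construct summary-based estimators that match pooled estimators asymptotically. Their augmented inverse propensity weighted (AIPW) estimator shares both models when both are stable, and fits both locally otherwise. Covariate stability plays no direct role in this choice. They leave flexible nuisance models for future work. That is where sharing matters most, because locally fitted flexible models leave biases that do not average away.

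Several lines of work extend this program. Han et al. (2021) weight source sites adaptively for a target population. Guo, Karimireddy and Jordan (2024) combine site-level propensity models, and Khellaf, Bellet and Josse (2025) compare federated estimators with meta-analysis in linear models. Outside causal inference, Zhao, Cheng and Liu (2016) allow a growing number of subpopulations to share a nonparametric component. To our knowledge, this literature does not give the minimax rate when two nuisance functions are shared by different groups.

For a single data set, root-$N$ estimation requires $\alpha+\beta\ge d/2$ (Robins et al., 2009). Higher-order influence functions attain it under strict inequality, even without a smooth covariate density (Robins et al., 2008; Liu et al., 2017). We borrow undersmoothing and separate training samples from Newey and Robins (2018); see also McClean et al. (2024). Recent papers show that rough covariate densities slow estimation of variances, conditional effects, and conditional covariances (Aronow and Lopatto, 2026; Hou and Li, 2026; Park, 2026). We do not claim the single-data-set case as a contribution.

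Our first result is the product rule in the abstract. Each model contributes its approximation error at the sample size over which it is stable, and the two errors multiply. The partitions may cross arbitrarily, so the gain is available even when no two data sets share both models. The lower bound applies to analysts who hold all individual records.

Our second result concerns equal-sized data sets, with each of the three stability conditions either imposed on all of them or dropped. Any two conditions give the fully pooled exponent. If just one model is stable, heterogeneous covariates can cost a polynomial factor. Nevertheless, at the level of rates and thresholds in Theorem 2, the method need not be adjusted to the pattern. It suffices to fit coarse features locally and fine features jointly.

The main technical step is the lower bound. Moment-matching arguments (Lepski, Nemirovski and Spokoiny, 1999; Wu and Yang, 2016; Zeng et al., 2024) usually work with independent cells. Here each record links a propensity cell to an outcome cell, so the records form a bipartite graph, as in two-way fixed effects models (Kline, Saggio and Sølvsten, 2020). We hide the confounding in the spectrum of the covariate density. The treatment effect depends on the sum of the eigenvalues, whereas the likelihood of every small component depends only on their higher power sums. Spectral moments play a related role in Kong and Valiant (2018).

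Section 2 gives the model, Section 3 the estimators, and Section 4 the results. Section 5 concludes, and Appendix A contains the proofs.

## 2 Model, Assumptions, and Preliminaries

### 2.1 Model Setup

There are $D$ independent data sets. Data set $j$ contains $n_j\ge1$ i.i.d. records $(X,W,Y)\in[0,1]^d\times\{0,1\}\times[0,1]$. Let $N=\sum_jn_j$, $p_j=n_j/N$ and $L=\log N$. In data set $j$, the covariate density is $f_j$, the propensity score is $e_j$, and $\mu_{j,w}(x)=\mathbb E[Y\mid X=x,W=w]$. Under unconfoundedness, the average treatment effect in the combined population is

$$\tau=\sum_jp_j\int(\mu_{j,1}-\mu_{j,0})f_j .$$

Fix $\alpha,\beta>0$, $C_0\ge2$ and $\eta\in(0,1/4]$. Write $a=\alpha/d$ and $b=\beta/d$.

**Assumption 1 (Smoothness and Overlap).** *For every $j$, the $\alpha$-Hölder norm of $e_j$ and the $\beta$-Hölder norms of $\mu_{j,0},\mu_{j,1}$ are at most $C_0$. Moreover, $\eta\le e_j\le1-\eta$ and $1/C_0\le f_j\le C_0$.*

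No smoothness is imposed on $f_j$. The minimax risk of a model is $\inf_{\hat\tau}\sup\mathbb E|\hat\tau-\tau|$, where $\hat\tau$ may use every record and its data set label.

### 2.2 The Pooled Benchmark

The AIPW score (Robins, Rotnitzky and Zhao, 1994) in data set $j$ is

$$\phi=\mu_{j,1}(X)-\mu_{j,0}(X)+\frac{W\{Y-\mu_{j,1}(X)\}}{e_j(X)}-\frac{(1-W)\{Y-\mu_{j,0}(X)\}}{1-e_j(X)} .$$

Let $\hat\tau^{\rm or}$ be the average of these scores over all records. This oracle uses the true nuisance functions. It is unbiased with variance $\Sigma/N$, where $\Sigma=\sum_jp_j\operatorname{Var}_j(\phi)$.

### 2.3 Covariate and Model Considerations

Let $\mathcal G$ and $\mathcal H$ be partitions of $\{1,\dots,D\}$.

**Condition 1 (Groupwise Stability).** *The function $e_j$ is the same within each group of $\mathcal G$. The pair $(\mu_{j,0},\mu_{j,1})$ is the same within each group of $\mathcal H$.*

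For a group $G$, put $N_G=\sum_{j\in G}n_j$. If $j\in G\in\mathcal G$ and $j\in H\in\mathcal H$, put $N_j^e=N_G$ and $N_j^\mu=N_H$. Define

$$\Delta=\sum_jp_j\,(N_j^e)^{-a}(N_j^\mu)^{-b}.\tag{1}$$

The following are nonparametric versions of Conditions 3, 5 and 6 of Xiong et al. (2021).

**Condition 2 (Stable Covariates).** *$f_j$ does not depend on $j$.*

**Condition 3 (Stable Propensity).** *$e_j$ does not depend on $j$.*

**Condition 4 (Stable Outcome).** *$(\mu_{j,0},\mu_{j,1})$ does not depend on $j$.*

A *pattern* is a subset of Conditions 2–4. Its model consists of all laws that satisfy Assumption 1 and the conditions in that subset.

## 3 Two Federated Estimators

We describe the treated arm, writing $\mu_j=\mu_{j,1}$ and $\omega_j=1/e_j$. For the control arm, replace $W$ by $1-W$.

Fix an integer $\ell\ge\max(\alpha,\beta)$. For $k$ a power of $2^d$, let $V(k,\ell)$ be the piecewise polynomials of degree at most $\ell$ on the regular grid of $k$ cubes. By Taylor's theorem, this space approximates $\omega_j$ and $\mu_j$ uniformly with errors $O(k^{-a})$ and $O(k^{-b})$. For $y\ge1$, let $[y]$ be the largest power of $2^d$ that is at most $y$.

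### 3.1 Recursive Hessian Weighting

Let $Z$ denote either $X$ or the pair $(j,X)$, and let $\lambda$ be the uniform probability measure on its range. Let $V\subset L^2(\lambda)$ have a finite orthonormal basis $\mathbf v$. To estimate $\theta=\omega$, put $U=1$. To estimate $\theta=\mu$, put $U=WY$.

Take $J$ disjoint batches of $M$ records. Batch $r$ gives a Hessian and a score,

$$\hat{\mathbf H}_r=\frac1M\sum_iW_i\mathbf v(Z_i)\mathbf v(Z_i)^\top,\qquad \hat{\mathbf s}_r=\frac1M\sum_iU_i\mathbf v(Z_i).$$

Both are sums of contributions from individual data sets. Ordinary Hessian weighting would invert the summed Hessian, which creates bias when $V$ is large. We instead start from $\mathbf t_0=0$ and set

$$\mathbf t_r=\mathbf t_{r-1}+C_0^{-1}(\hat{\mathbf s}_r-\hat{\mathbf H}_r\mathbf t_{r-1}),\qquad t_r=\mathbf t_r^\top\mathbf v.\tag{2}$$

The fit is $\hat\theta=t_J$. This stochastic Richardson iteration is a form of the Neumann expansion behind higher-order influence functions. With $\varrho=1-\eta/C_0^2$, let $J$ be the smallest integer such that $\varrho^J\le N^{-2\ell-1}$. Thus $J\asymp L$.

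### 3.2 Federated AIPW

Divide the records into three folds. For each fold, fit $\omega$ on the next fold and $\mu$ on the remaining one, and compute the resulting scores $\hat\phi$ on the fold itself. The point estimate is the average of all $N$ scores. The variance estimate $\hat\Sigma$ is the average squared deviation of $\hat\phi$ from its mean within the same data set.

The fitted score is piecewise polynomial in $X$ and affine in $W$, $Y$ and $WY$. The whole calculation therefore needs only cellwise moments, which each data set can send once.

### 3.3 Restricted Estimator for Known Groups

Choose the folds so that each contains at least a quarter of every group in $\mathcal G$ or $\mathcal H$ that has at least $L^3$ records. Such folds exist for large $N$, by Hoeffding's inequality and a union bound for a random assignment.

For each such $G\in\mathcal G$, fit $\omega$ from the records of $G$, using

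$$Z=X,\qquad V=V([N_G/L^3],\ell),\qquad M=\lfloor N_G/(4J)\rfloor .$$

Fit $\mu$ in the same way within each such $H\in\mathcal H$. For smaller groups, use the zero function. Call the resulting estimator $\hat\tau^{\rm r}$.

### 3.4 Unrestricted Estimator for an Unknown Pattern

Suppose $n_j=n$ for all $j$, and split all data sets in the same way. Define

$$k_1=[n/L^3],\qquad k_2=[N/L^3],\qquad V_1=V(k_1,\ell),\qquad V_2=V(k_2,2\ell).$$

For both nuisance functions, use $Z=(j,X)$ and

$$V=\{(j,x)\mapsto q_j(x)+q_0(x):\ q_1,\dots,q_D\in V_1,\ q_0\in V_2\cap V_1^\perp\}.\tag{3}$$

Each batch takes $\lfloor n/(4J)\rfloor$ records from every data set. Call the resulting estimator $\hat\tau^{\rm u}$.

Its Hessians have the zero-padded form of Xiong et al. (2021, Section 3.1.2). Here the local parameters describe coarse features, and the shared parameters describe fine features. The fine features are shared whether or not the model is stable.

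## 4 Asymptotic Results

### 4.1 Arbitrary Groups

**Theorem 1 (Product Rule).** *Consider the model given by Assumption 1 and Condition 1. For every $\zeta>0$ there are positive constants $c,C,N_0$, depending only on $\zeta,d,\alpha,\beta,\ell,\eta,C_0$, with the following property. For all $N\ge N_0$, all $D$, all sizes $n_j$, and all partitions $\mathcal G,\mathcal H$,*

$$c\big(N^{-1/2}+N^{-\zeta}\Delta\big)\le\inf_{\hat\tau}\sup\mathbb E|\hat\tau-\tau|\le\sup\mathbb E|\hat\tau^{\rm r}-\tau|\le C\big(L^{1/2}N^{-1/2}+L^{3(a+b)}\Delta\big).$$

*The lower bound remains valid if data sets that share both groups must also share their covariate density.*

For example, suppose that data sets of size $n$ have a common outcome model and separate propensity models. Then $\Delta=n^{-a}N^{-b}$. This is smaller by a factor $D^{b}$ than when nothing is stable, and larger by a factor $D^{a}$ than when both models are stable.

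As a second example, arrange the data sets in a square array, with a common propensity model along each row and a common outcome model along each column. No two data sets need share both models, yet $\Delta=(Nn)^{-(a+b)/2}$. If $\alpha+\beta\ge d$, the rate is $N^{-1/2}$ up to logarithms, even with one record per data set.

### 4.2 Unknown Stability Patterns

**Table 1: Exponents for the Eight Patterns**

| Components required to be stable | Exponent $\kappa$ |
|---|---|
| Any two, or all three | $a+b$ |
| Outcome model only | $\nu a+b$ |
| Propensity model only | $a+\nu b$ |
| None | $\nu(a+b)$ |
| Covariates only (threshold result) | $\nu(a+b)$ |

**Theorem 2 (One Estimator for All Patterns).** *Suppose Assumption 1 holds, $n_j=n$, and $\log n/\log N\to\nu\in(0,1)$. Let $\kappa$ be given by Table 1.*

1. *In every pattern, $\sup\mathbb E|\hat\tau^{\rm u}-\tau|\le N^{-\min(1/2,\kappa)+o(1)}$.*
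2. *In the seven patterns other than "covariates only," the minimax risk is $N^{-\min(1/2,\kappa)+o(1)}$.*
3. *In every pattern, if $\kappa<1/2$, the minimax risk is at least $N^{-1/2+c}$ for some $c>0$ and all large $N$.*

Take $\alpha=\beta=2$ and $d=5$. With two stable components, root-$N$ estimation is possible for every $\nu$. With one stable model alone, the boundary is $D=N^{3/4}$. With neither model stable, it is $D=N^{3/8}$.

### 4.3 Inference

**Theorem 3 (Equivalence with the Pooled Benchmark).** *Suppose that one of the following holds.*

- *In the setting of Theorem 1, $\hat\tau=\hat\tau^{\rm r}$, $\min_jn_j\ge N^c$, and $\Delta\le N^{-1/2-c}$ for a fixed $c>0$.*
- *In the setting of Theorem 2, $\hat\tau=\hat\tau^{\rm u}$ and $\kappa>1/2$.*

*Then $N\,\mathbb E(\hat\tau-\hat\tau^{\rm or})^2\to0$ uniformly over the model. If $\Sigma$ is bounded away from zero, then*

$$\sqrt N\,\hat\Sigma^{-1/2}(\hat\tau-\tau)\xrightarrow{d}\mathcal N(0,1).$$

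Thus, away from the boundary $\kappa=1/2$, the same confidence interval is valid in every pattern that admits a root-$N$ estimator.

## 5 Conclusion

With unknown and possibly rough covariate densities, the value of model stability is given by the product rule (1), up to a factor $N^{o(1)}$. Among the eight global patterns, knowing which one holds does not move the threshold for root-$N$ inference.

The results have three limits. We find only the threshold, and not the exponent below it, when the covariate law alone is stable. Smooth covariate densities may permit faster rates. Finally, our summaries are fine-grained and carry no formal privacy guarantee.

## References

Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

Guo, T., Karimireddy, S. P., and Jordan, M. I. (2024). Collaborative heterogeneous causal inference beyond meta-analysis. *ICML*.

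Han, L., Hou, J., Cho, K., Duan, R., and Cai, T. (2021). Federated adaptive causal estimation (FACE) of target treatment effects. Preprint.

Hou, Y. and Li, Z. (2026). Minimax rates for pointwise CATE estimation: the role of design smoothness. arXiv:2610.18623.

Khellaf, R., Bellet, A., and Josse, J. (2025). Federated causal inference: multi-study ATE estimation beyond meta-analysis. *AISTATS*.

Kline, P., Saggio, R., and Sølvsten, M. (2020). Leave-out estimation of variance components. *Econometrica*, 88.

Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. *NeurIPS*.

Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113.

Liu, L., Mukherjee, R., Newey, W. K., and Robins, J. M. (2017). Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.

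McClean, A., Balakrishnan, S., Kennedy, E. H., and Wasserman, L. (2024). Double cross-fit doubly robust estimators: beyond series regression. Preprint.

Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Park (2026). Work on the expected conditional covariance under rough design, as cited in arXiv:2612.45279.

Robins, J., Li, L., Tchetgen Tchetgen, E., and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*, 2.

Robins, J. M., Rotnitzky, A., and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. *Journal of the American Statistical Association*, 89.

Robins, J., Tchetgen Tchetgen, E., Li, L., and van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics*, 3.

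Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory*, 62.

Xiong, R., Koenecke, A., Powell, M., Shen, Z., Vogelstein, J. T., and Athey, S. (2021). Federated causal inference in heterogeneous observational data. Preprint, August 10 version.

Zeng, Z., Balakrishnan, S., Han, Y., and Kennedy, E. H. (2024). Causal inference with high-dimensional discrete covariates. Preprint.

Zhao, T., Cheng, G., and Liu, H. (2016). A partially linear framework for massive heterogeneous data. *Annals of Statistics*, 44.

## Appendix A Proofs

Throughout, $N$ is large, and $\lesssim$ hides constants of the kind allowed in Theorem 1. Unmarked norms, inner products and distances are those of $L^2$ under the uniform measure. On a cube, the supremum of a polynomial of fixed degree is at most a constant times its root mean square.

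### A.1 Two Lemmas

Let $P$ be the orthogonal projection onto $V$, with kernel $P(z,z')=\mathbf v(z)^\top\mathbf v(z')$. For both estimators, batch $r$ satisfies

$$\frac1M\sum_i\mathbb E\big[v(Z_i)\{U_i-W_it(Z_i)\}\big]=\int v(\theta-t)g_r\,d\lambda$$

for fixed $v$ and $t$, where $\eta/C_0\le g_r\le C_0$. In Section 3.3, $g_r$ is the batch average of $e_jf_j$. In Section 3.4, $g_r(j,x)=g(j,x):=e_j(x)f_j(x)$ for every $r$. In that case, let $\Pi$ be the projection onto $V$ for the inner product $\langle v,v'\rangle_g=\int vv'g\,d\lambda$.

The batches are independent, so $\bar t_r=\mathbb Et_r$ obeys

$$\bar t_r=\bar t_{r-1}+C_0^{-1}P[g_r(\theta-\bar t_{r-1})].\tag{4}$$

**Lemma 1.**

*(a) $\|\bar t_r-\theta\|\lesssim\operatorname{dist}(\theta,V)+\varrho^r$. In Section 3.4, also $\|\bar t_r-\Pi\theta\|\lesssim\varrho^r$.*

*(b) Suppose $\max_r\|\bar t_r\|_\infty\lesssim1$ and $\sup_zP(z,z)\lesssim M/L^2$. Then $\sup_z\operatorname{Var}t_J(z)\lesssim L^{-2}$, and $\operatorname{Var}\langle t_J,v\rangle\lesssim\|v\|^2/M$ for every $v\in L^2(\lambda)$.*

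*Proof.* The operator $K_rv=v-C_0^{-1}P[g_rv]$ on $V$ is self-adjoint, with spectrum in $[0,\varrho]$. For any $t^*\in V$,

$$\bar t_r-t^*=K_r(\bar t_{r-1}-t^*)+C_0^{-1}P[g_r(\theta-t^*)].$$

Taking $t^*=P\theta$ and summing a geometric series gives the first claim of (a). Taking $t^*=\Pi\theta$ makes the last term vanish and gives the second.

For (b), write $t_r-\bar t_r=\sum_{l\le r}K_r\cdots K_{l+1}\xi_l$, where $\xi_l$ is $t_l$ minus its conditional mean given the earlier batches. The $\xi_l$ are martingale differences. Put $S_l=1+\sup_z\mathbb Et_l(z)^2$.

For $v\in V$, the variable $\langle\xi_l,v\rangle$ is a conditionally centered average of the independent terms $v(Z_i)\{U_i-W_it_{l-1}(Z_i)\}/C_0$. Its second moment is $\lesssim S_{l-1}\|v\|^2/M$. Hence

$$\operatorname{Var}\langle t_r,v\rangle\lesssim M^{-1}\|v\|^2\max_{l<r}S_l .$$

Take $v=P(z,\cdot)$, for which $\langle t_r,v\rangle=t_r(z)$ and $\|v\|^2=P(z,z)$. This gives $S_r\le C+CL^{-2}\max_{l<r}S_l$, so $S_r\lesssim1$ by induction. Both claims follow, since $\langle t_J,v\rangle=\langle t_J,Pv\rangle$. ∎

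Next fix an evaluation fold $I$, containing $Np_j'\le n_j$ records of data set $j$. In the following lemma, $\phi=\mu+W\omega(Y-\mu)$ is the treated-arm score.

**Lemma 2.** *Suppose that both fits $\hat\theta\in\{\hat\omega,\hat\mu\}$ satisfy*

$$\sup_{j,x}\mathbb E\hat\theta_j(x)^2\lesssim1,\qquad\operatorname{Var}\Big(\sum_jp_j\int\hat\theta_jv_j\Big)\lesssim\frac LN\sum_jp_j\|v_j\|^2\tag{5}$$

*for all $v_1,\dots,v_D$. Put $\epsilon^2=\sum_jp_j\mathbb E(\|\hat\omega_j-\omega_j\|^2+\|\hat\mu_j-\mu_j\|^2)$. Then $N^{-1}\sum_I\mathbb E(\hat\phi-\phi)^2\lesssim\epsilon^2$. Moreover, $N^{-1}\sum_I(\hat\phi-\phi)$ has variance $\lesssim L\epsilon^2/N$ and mean*

$$-\sum_jp_j'\int(\mathbb E\hat\omega_j-\omega_j)(\mathbb E\hat\mu_j-\mu_j)e_jf_j.\tag{6}$$

*Proof.* We have

$$\hat\phi-\phi=(\hat\mu-\mu)(1-W\omega)+W(\hat\omega-\omega)(Y-\mu)-W(\hat\omega-\omega)(\hat\mu-\mu).$$

Independence of the folds and the first part of (5) give the second-moment bound. Given the fits, the normalized sum therefore has expected conditional variance $\lesssim\epsilon^2/N$. Its conditional mean is

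$$-\sum_jp_j'\int(\hat\omega_j-\omega_j)(\hat\mu_j-\mu_j)e_jf_j,$$

whose expectation is (6). To bound the variance of this expression, first condition on $\hat\mu$ and apply (5) to $\hat\omega$, with $v_j=(p_j'/p_j)(\hat\mu_j-\mu_j)e_jf_j$. Then apply (5) to $\hat\mu$, with $v_j=(p_j'/p_j)(\mathbb E\hat\omega_j-\omega_j)e_jf_j$. Each step contributes $\lesssim L\epsilon^2/N$. ∎

### A.2 Proof of the Upper Bound in Theorem 1

Consider a group $G$ with $N_G\ge L^3$. Recursion (4) acts separately on each cube. The proof of Lemma 1(a), applied on one cube with its normalized measure, bounds the root mean square of $\bar t_r$ there by a constant. Hence $\|\bar t_r\|_\infty\lesssim1$. Also $P(z,z)\lesssim N_G/L^3\asymp M/L^2$, so Lemma 1(b) applies. By Cauchy–Schwarz,

$$\operatorname{Var}\Big(\sum_{j\in G}p_j\int\hat\theta_jv_j\Big)\lesssim\frac L{N_G}\Big\|\sum_{j\in G}p_jv_j\Big\|^2\le\frac LN\sum_{j\in G}p_j\|v_j\|^2 .$$

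Fits in different groups of the same partition are independent, so (5) holds. Lemma 1(a) gives

$$\|\mathbb E\hat\omega_j-\omega_j\|\lesssim(L^3/N_j^e)^a,\qquad\|\mathbb E\hat\mu_j-\mu_j\|\lesssim(L^3/N_j^\mu)^b.$$

These inequalities also hold for the small groups, where the fit is zero. Thus (6) is $O(L^{3(a+b)}\Delta)$. Summing over folds and arms gives

$$\{\mathbb E(\hat\tau^{\rm r}-\hat\tau^{\rm or})^2\}^{1/2}\lesssim L^{3(a+b)}\Delta+\epsilon\sqrt{L/N},\tag{7}$$

where $\epsilon$ now denotes its largest value over folds and arms. Since $\epsilon\lesssim1$ and $\Sigma\lesssim1$, the upper bound follows. ∎

### A.3 Proof of the Lower Bound in Theorem 1

The bound $cN^{-1/2}$ follows from the usual two-point comparison: take $f_j=1$, $e_j=1/2$, $\mu_{j,0}=0$, and Bernoulli treated outcomes with mean $1/2$ or $1/2+c'N^{-1/2}$.

Fix $\zeta\in(0,1)$ and an integer $m\ge2/\zeta$. We prove the bound $cN^{-\zeta(a+b)}\Delta$. This suffices because $\zeta$ is arbitrary.

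**Step 1: Two spectra.** For $\sigma\in\mathbb R^m$, let $\pi_l(\sigma)=\sum_i\sigma_i^l$. The Jacobian determinant of $(\pi_1,\dots,\pi_m)$ is a nonzero multiple of the Vandermonde determinant. Apply the inverse function theorem at a small vector with distinct coordinates. We obtain $\sigma^0,\sigma^1$, each of $\ell^1$ norm at most $0.1$, such that

$$\pi_1(\sigma^0)\ne\pi_1(\sigma^1),\qquad\pi_l(\sigma^0)=\pi_l(\sigma^1)\quad(2\le l\le m).\tag{8}$$

**Step 2: Latent variables.** Let $u$ be uniform on $[0.9,1.1]$. The constant function is not in the span of $u,\dots,u^m$. Rescaling its residual after projection on that span gives a polynomial $h$ with

$$|h(u)|\le1,\qquad h_0:=\mathbb Eh(u)>0,\qquad\mathbb E[u^lh(u)]=0\quad(1\le l\le m).$$

Let $\rho$ be uniform on $\{-1,1\}^m$ and independent of $u$, and put $\bar\rho=m^{-1}\sum_i\rho_i$. Draw $s\in\{-1,1\}$ with $\mathbb E[s\mid u,\rho]=h(u)\bar\rho$. For $0\le l\le m$,

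$$\mathbb E[u^ls^{l'}\mid\rho]=\begin{cases}\mathbb Eu^l,&l'\text{ even},\\0,&l'\text{ odd and }l\ge1,\\h_0\bar\rho,&l'\text{ odd and }l=0.\end{cases}\tag{9}$$

Give each group $G$ of either partition a grid of $k_G$ cubes, where $k_G$ is the smallest power of $2^d$ that is at least $N^\zeta N_G$. Let $\mathcal X=\{x\in[0,1]^d:x_1<1/2\}$. A *propensity vertex* is a group in $\mathcal G$ together with one of its cubes in $\mathcal X$. An *outcome vertex* is defined in the same way from $\mathcal H$. Attach an independent copy of $(u,\rho,s)$ to every vertex.

**Step 3: The priors.** Let $\Phi$ be smooth and compactly supported in the open unit cube. Require $0\le\Phi\le1$, with $\Phi=1$ on a set of measure at least $3/4$.

Suppose $j\in G\in\mathcal G$ and $j\in H\in\mathcal H$. On each cube of $G$ in $\mathcal X$, let $A_j$ be $c_0k_G^{-a}$ times the rescaled bump. On each cube of $H$ in $\mathcal X$, let $B_j$ be $c_0k_H^{-b}$ times the rescaled bump. Both bumps equal one on at least half of $\mathcal X$, so

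$$\int_{\mathcal X}A_jB_j\ge\tfrac14c_0^2k_G^{-a}k_H^{-b}.\tag{10}$$

A pair $(j,x)$ with $x\in\mathcal X$ determines a propensity vertex, with variables $(u,\rho,s)$, and an outcome vertex, with variables $(u',\rho',s')$. For $\sigma\in\{\sigma^0,\sigma^1\}$, define

$$T=1+\sum_{i=1}^m\sigma_i\rho_i\rho_i',$$

$$f_j=(u+A_js)u'T,\qquad e_j=\frac{u}{2(u+A_js)},\qquad\mu_{j,1}=\frac12+\frac{B_js'}{u'} .$$

At the translated point $x^+=x+(1/2,0,\dots,0)$, put $f_j(x^+)=2-f_j(x)$ and $e_j(x^+)=\mu_{j,1}(x^+)=1/2$. Outcomes are binary, and $\mu_{j,0}=0$.

For small $c_0$, each $f_j$ is a density with values in $[1/2,3/2]$, and overlap holds. On each cube, $e_j-1/2$ is compactly supported, and its derivatives of order $l$ are $O(c_0k_G^{(l-\alpha)/d})$. The same holds for $\mu_{j,1}-1/2$, with $k_H$ and $\beta$. The Hölder bounds therefore hold for small $c_0$.

By construction, $e_j$ depends on $j$ only through $G$, $\mu_{j,1}$ only through $H$, and $f_j$ only through $(G,H)$. Both priors are thus supported on the model, including the restriction in the last sentence of the theorem.

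**Step 4: The graph of records.** Regard each record as an edge between its two vertices, identifying $x^+$ with $x$. This gives a bipartite multigraph. Since $f_j(x)+f_j(x^+)=2$, the identified locations are independent and uniform on $\mathcal X$, whatever the latent variables are.

Suppose a component has more than $m$ edges. Then there is a sequence of $m+1$ distinct records in which each record after the first shares a vertex with an earlier one. The expected number of further records at any specified vertex of a group $G$ is at most $2N_G/k_G\le2N^{-\zeta}$. The first $l$ records have at most $2l$ vertices. The expected number of such sequences is therefore at most

$$N\,m!\,(4N^{-\zeta})^m\lesssim N^{-1}.\tag{11}$$

**Step 5: Small components have equal likelihoods.** For $x\in\mathcal X$, the density of a control record is

$$\tfrac12uu'T+A_j\,su'T .$$

The density of a treated record is $\tfrac14uu'T\pm\tfrac12B_j\,us'T$, according to its outcome. At $x^+$, the densities are constant multiples of $2-uu'T-A_j\,su'T$. In all cases, the density is a linear combination of

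$$1,\qquad uu'T,\qquad su'T,\qquad us'T,\tag{12}$$

with coefficients that depend only on the observed record and its data set.

The marginal likelihood factorizes over components, because different vertices have independent variables. Consider a component with at most $m$ edges. Expand its likelihood by choosing one term of (12) for each edge, and delete the edges for which $1$ is chosen. Integrate out the $u$ and $s$ variables at every vertex, keeping the sign vectors fixed.

By (9), each vertex contributes either a constant or $h_0\bar\rho$. Call it *marked* in the second case. A marked propensity vertex has no factor $u$, so all its remaining edges have type $su'T$. A marked outcome vertex has no factor $u'$, so all its remaining edges have type $us'T$. Therefore **no remaining edge joins two marked vertices**.

Up to a factor that does not depend on $\sigma$, the chosen term equals

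$$Q(\sigma)=\mathbb E\Big[\prod_{v\text{ marked}}\bar\rho_v\prod_{\text{remaining edges }(v,v')}\Big(1+\sum_i\sigma_i\rho_{v,i}\rho_{v',i}\Big)\Big].$$

This is a symmetric polynomial of degree at most $m$.

No monomial of $Q$ contains any $\sigma_i$ to exactly the first power. Indeed, suppose that $\sigma_i$ is selected on exactly one edge. That edge has an unmarked endpoint $v$. The sign $\rho_{v,i}$ then occurs exactly once in the product, so the expectation is zero.

It follows that $Q$ is a linear combination of a constant and of sums

$$\sum_{i_1,\dots,i_r\text{ distinct}}\sigma_{i_1}^{l_1}\cdots\sigma_{i_r}^{l_r},\qquad l_1,\dots,l_r\ge2,\quad l_1+\dots+l_r\le m .$$

By inclusion–exclusion over coincidences among the indices, each such sum is a polynomial in $\pi_2,\dots,\pi_m$. Hence (8) gives $Q(\sigma^0)=Q(\sigma^1)$.

The two marginal likelihoods thus agree whenever all components have at most $m$ edges. By (11), the two laws of the data are at total variation distance $O(N^{-1})$.

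**Step 6: The treatment effects differ.** By construction,

$$\tau=\frac12+\sum_jp_j\int_{\mathcal X}\big(B_j\,us'T+A_jB_j\,ss'T\big).$$

We have $\mathbb E[us'T]=0$ and $\mathbb E[ss'T]=h_0^2\,\mathbb E[\bar\rho\bar\rho'T]=h_0^2\pi_1(\sigma)/m^2$. By (8) and (10), the two prior means of $\tau$ differ by some

$$\delta\gtrsim N^{-\zeta(a+b)}\Delta .$$

Changing the variables at one vertex of a group $G$ changes $\tau$ by $O(N_G/(Nk_G))$. The Efron–Stein inequality gives, under either prior,

$$\operatorname{Var}\tau\lesssim\sum_G\frac{N_G^2}{N^2k_G}\lesssim N^{-1-\zeta},$$

where the sum runs over the groups of both partitions.

If $\delta<N^{-1/2}$, the parametric lower bound already gives the claim. Otherwise, $\tau$ is within $\delta/4$ of its prior mean with probability $1-O(N^{-\zeta})$ under both priors. Any estimator defines a test that selects the nearer prior mean. By Step 5, this test errs with probability at least $1/2-O(N^{-1})$ under one of the priors. Under that prior, $|\hat\tau-\tau|\ge\delta/4$ with probability at least $1/2-O(N^{-\zeta})$. The minimax risk is therefore $\gtrsim\delta$. ∎

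### A.4 Proof of Theorem 2

Let $P_1,P_2$ be the orthogonal projections onto $V_1,V_2$, and write $\operatorname{av}_j=D^{-1}\sum_j$. The projection onto (3) is

$$(Pv)_j=P_1v_j+(P_2-P_1)\operatorname{av}_lv_l .$$

Hence $P(z,z)\lesssim Dk_1+k_2\lesssim N/L^3\asymp M/L^2$.

**Step 1: The mean iterates are bounded.** Write $\bar t_r=q_j^r+q_0^r$ as in (3). Recursion (4) acts separately on each set $\{1,\dots,D\}\times\mathcal C$, where $\mathcal C$ is a coarse cube. The proof of Lemma 1(a) bounds the root mean square of $\bar t_r$ on this set by a constant. By orthogonality, the same bound holds for $q_0^r$ on $\mathcal C$.

The local part satisfies

$$q_j^{r+1}=\big(q_j^r-C_0^{-1}P_1[g_jq_j^r]\big)+C_0^{-1}P_1[g_j(\theta_j-q_0^r)],$$

where $g_j=e_jf_j$. On $\mathcal C$, the first term contracts the root mean square by the factor $\varrho$, and the second has bounded root mean square. Thus $\|q_j^r\|_\infty\lesssim1$, uniformly in $j$ and $r$.

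With $\bar g=\operatorname{av}_jg_j$, the shared part satisfies

$$q_0^{r+1}=\big(q_0^r-C_0^{-1}P_2[\bar gq_0^r]\big)+C_0^{-1}P_2\operatorname{av}_j[g_j(\theta_j-q_j^r)]-C_0^{-1}P_1\operatorname{av}_j[g_j(\theta_j-q_j^r-q_0^r)].$$

The last two terms are uniformly bounded by the bounds just proved. The first contracts the root mean square on each fine cube. Thus $\|q_0^r\|_\infty\lesssim1$.

Lemma 1 now gives (5) and $\epsilon^2\lesssim L^{-2}+k_1^{-2a}+k_1^{-2b}\lesssim L^{-2}$. Since $p_j'$ does not depend on $j$, expression (6) is a bounded multiple of

$$\Gamma=\langle\omega-\Pi\omega,\ \mu-\Pi\mu\rangle_g,$$

up to an error $O(\varrho^J)$. Taking the larger $|\Gamma|$ of the two arms, Lemma 2 yields

$$\{\mathbb E(\hat\tau^{\rm u}-\hat\tau^{\rm or})^2\}^{1/2}\lesssim|\Gamma|+(NL)^{-1/2}.\tag{13}$$

**Step 2: The bias without covariate stability.** We have $|\Gamma|\lesssim\operatorname{dist}(\omega,V)\operatorname{dist}(\mu,V)$. The space $V$ contains all functions that lie in $V_1$ for each $j$, and all common functions in $V_2$. Hence $\operatorname{dist}(\omega,V)\lesssim k_1^{-a}$ always, and $\operatorname{dist}(\omega,V)\lesssim k_2^{-a}$ under Condition 3. The same holds for $\mu$, with $b$ and Condition 4.

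This proves $|\Gamma|\le N^{-\kappa+o(1)}$, except when the covariates and exactly one model are stable.

**Step 3: Stable covariates and one stable model.** Let $\theta'$ be the stable member of $\{\omega,\mu\}$, and let $\theta$ be the other. Write $\Pi\theta=q_j+q_0$ and $\bar e=\operatorname{av}_je_j$, and define

$$R=\operatorname{av}_j\Big[\frac{e_j}{\bar e}(\theta_j-q_j)\Big]-q_0 .$$

Because $f_j=f$, every function $v$ of $x$ alone satisfies $\langle\theta-\Pi\theta,v\rangle_g=\int Rv\,\bar ef$. Thus $R$ is orthogonal to $V_2$ in $L^2(\bar ef)$, and $\|R\|\lesssim\operatorname{dist}(R,V_2)$. Consequently,

$$|\Gamma|=\Big|\int R\,(\theta'-P_2\theta')\,\bar ef\Big|\lesssim\operatorname{dist}(R,V_2)\operatorname{dist}(\theta',V_2).$$

If $\theta=\mu$, then $e_j=\bar e$, so $R$ differs from $\operatorname{av}_j\mu_j$ by an element of $V_2$. Hence $\operatorname{dist}(R,V_2)\lesssim k_2^{-b}$.

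If $\theta=\omega$, then $R=1/\bar e-\operatorname{av}_j[(e_j/\bar e)q_j]-q_0$. The functions $1/\bar e$ and $e_j/\bar e$ have bounded $\alpha$-Hölder norms. Replace them by Taylor polynomials of degree at most $\ell$ on each fine cube. The result has degree at most $2\ell$ and lies in $V_2$. Hence

$$\operatorname{dist}(R,V_2)\lesssim k_2^{-a}(1+\operatorname{av}_j\|q_j\|)\lesssim k_2^{-a},$$

because $\operatorname{av}_j\|q_j\|^2\le\|\Pi\theta\|^2\lesssim1$.

In both cases $|\Gamma|\lesssim k_2^{-a-b}$. Together with (13), this proves part 1.

**Step 4: Lower bounds in seven patterns.** Apply Theorem 1 with each partition equal to either a single group or all singletons. This covers the four patterns that omit Condition 2.

When both partitions are a single group, the last sentence of Theorem 1 gives the lower bound with all three conditions imposed. That model is contained in every other, so the bound covers all patterns with at least two stable components. This proves part 2, and part 3 for these seven patterns.

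**Step 5: Stable covariates only.** Put $\gamma=a+b$ and suppose $\nu\gamma<1/2$. We repeat a construction of the type in Robins et al. (2009) independently across data sets.

Take $f_j=1$ and a grid of $k\ge n$ cubes. On each cube, let $A$ and $B$ be the rescaled bump times $c_0k^{-a}$ and $c_0k^{-b}$. Draw an independent uniform sign $s$ for each data set and cube. Put $s'=s$ under one prior and $s'=-s$ under the other. With binary outcomes, set

$$e_j=\frac1{2(1+As)},\qquad\mu_{j,1}=\frac12+Bs'(1+As),\qquad\mu_{j,0}=0.$$

Assumption 1 holds for small $c_0$. The prior means of $\tau$ differ by an amount of order $k^{-\gamma}$, and its prior variance is $O(1/(Dk))=O(1/N)$.

Given $X$, the three possible values of $(W,Y)$ have probabilities $1-e_j$ and $(e_j\pm Bs')/2$. Each is at least $1/8$. Each also has the form $z_0+z_1s+z_2s'$, with $|z_1|\lesssim k^{-a}$ and $|z_2|\lesssim k^{-b}$.

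Condition on all covariates, and consider a cube that contains $l$ records of one data set. The two mixture likelihoods differ only in terms that contain both a factor $z_1$ and a factor $z_2$. They therefore agree if $l\le1$. Otherwise their chi-squared divergence is at most $C^lk^{-2\gamma}$.

For $l\sim\operatorname{Bin}(n,1/k)$, we have $\mathbb E[C^l\mathbf 1\{l\ge2\}]\lesssim(n/k)^2$. The total Kullback–Leibler divergence is thus

$$\lesssim Dk\,(n/k)^2k^{-2\gamma}=Nn\,k^{-1-2\gamma}.$$

Choose $k\asymp N^{(1+\nu)/(1+2\gamma)+\zeta}$, so that this tends to zero. The inequality $\nu\gamma<1/2$ implies both $(1+\nu)/(1+2\gamma)>\nu$ and $\gamma(1+\nu)/(1+2\gamma)<1/2$. Hence $k\ge n$, and for small $\zeta$ we have $k^{-\gamma}\ge N^{-1/2+c}$ with $c>0$. The testing argument at the end of Section A.3 completes part 3. ∎

### A.5 Proof of Theorem 3

In the first case, every group has at least $N^c$ records, so Lemma 1 gives $\epsilon^2\lesssim L^{-2}$. The right side of (7) is then $o(N^{-1/2})$. In the second case, the same conclusion follows from (13) and $|\Gamma|\le N^{-\kappa+o(1)}$.

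The true scores are independent and bounded, so Lindeberg's theorem applies to $\hat\tau^{\rm or}$. If $\hat\Sigma$ were computed from the true scores, it would be consistent for $\Sigma$, because $\min_jn_j\to\infty$. Replacing the true scores by fitted ones changes $\hat\Sigma^{1/2}$ by at most $\{N^{-1}\sum(\hat\phi-\phi)^2\}^{1/2}$. This is $o_p(1)$ by Lemma 2, and Slutsky's theorem completes the proof. ∎
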